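# A Square-Root Law in Nonlinear Data Assimilation: How Far Calibration Errors Can Guide Sensor Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Scores based on averaged Fisher information can fail to separate sensors with different filtering errors. Calibration runs measure those errors directly, but there are too many sensors to calibrate one by one. We determine, up to absolute constants, what can be achieved with few runs. Consider any bounded stationary system in dimension $d$, and compare a design of total precision $m>p$ with the best sensor having $p$ channels of unit precision. Polynomially many accurate runs suffice to find a design whose optimal filtering error is at most about $1+4dp/(m^2-p^2)$ times the best. Conversely, for $d\ge32m$, no procedure can guarantee a factor below $dp/(500(m^2-p^2))$ without a number of runs exponential in $\min\{p,m-p\}$. For $p\gg\log d$, a budget of order $\sqrt{dp}$ is therefore necessary and sufficient for a constant factor. The guarantee needs no linearity, mixing, observability, or Gaussian state distribution. It rests on an inequality by which the errors left by one sensor bound the errors of every other sensor.

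## 1 Introduction

Data assimilation estimates an evolving state from partial, noisy observations, and its accuracy depends on what is observed. In a linear–Gaussian model, a Riccati equation gives the error of each sensor. A nonlinear system has no comparable formula. Qu and Gentine [18] showed that every score built from the averaged observation Fisher matrix can tie on two sensors with different extended Kalman filter (EKF) errors. In their experiments, errors measured on a calibration trajectory selected better sensors. That selection used one filter run for each candidate in a library of at most 252. A full library has $\binom dp$ coordinate subsets, or a continuum of linear sensors. What does a calibration run tell us about the sensors that were not run?

Existing guarantees do not answer this question. For linear–Gaussian models, allocating precision is a convex problem [9], while selecting a subset of Kalman filter sensors admits no polynomial-time constant-factor approximation unless P = NP [23]. For general distributions, submodularity [11] and averaged sensitivities [3] address information gain, which need not control mean-squared error. Adjoint methods give gradients of nonlinear filtering criteria without a global guarantee [16]. Christoffel sampling gives recovery bounds for arbitrary static priors in terms of covering numbers [20].

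We first prove an inequality between the optimal error matrices of any two sensors (Theorem 3.1). It holds for all stationary dynamics. A single run then yields a lower bound on the error of every competitor.

We use this inequality to design sensors. The design observes the whole state weakly and spends the rest of its budget where the calibration errors are large. Its error is within an explicit factor of the best $p$-channel sensor (Theorem 4.1). If a background sensor approximately preserves distances between states, it can replace the weak observations, and the remaining sensors can be ordinary point sensors (Theorem 4.3).

Finally, we show that the factor has the right order (§5). In our example, a hidden group of sites jointly reveals most of the state, yet leaves no trace in the calibration errors of almost any sensor. This limit applies to every rule that uses those errors, including adaptive and randomized rules.

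## 2 Setup

The physical state $(x_t)$ is a stationary process with values in a compact set $\mathcal A\subset\mathbb R^d$. It need not be Markov. A sensor gives observations $Hx_t+\zeta_t$, where the noises are i.i.d. $\mathcal N(0,R)$ and independent of the state, with $R\succ0$. In terms of the Gramian $B=H^\top R^{-1}H$, these observations are statistically equivalent to
$$y_t=B^{1/2}x_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,I).$$
We identify a sensor with its Gramian $B\succeq0$.

By stationarity, $\Sigma_t(B):=\mathbb E\operatorname{Cov}(x_t\mid y_{1:t})$ decreases to a limit $\Sigma(B)$. The smallest attainable long-run physical mean-squared error is
$$\mathrm{FE}(B):=\operatorname{tr}\Sigma(B).$$

A stronger sensor can simulate a weaker one. If $B\preceq A^\top A$, there is a contraction $\Gamma$ with $\Gamma A=B^{1/2}$. With independent standard Gaussian noises,
$$\Gamma(Ax_t+\xi_t)+(I-\Gamma\Gamma^\top)^{1/2}\xi_t' \tag{1}$$
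is an observation with Gramian $B$. In particular, $B\preceq B'$ implies $\Sigma(B')\preceq\Sigma(B)$.

The *budget* of a sensor is its total precision $\operatorname{tr}B$. Observing a set $S$ of sites with unit noise gives the coordinate projector $\Pi_S$ and costs $|S|$. Under white instrument noise, a fractional precision corresponds to a fraction of one instrument's integration time. Our benchmarks are
$$\mathrm{OPT}_p:=\inf_{0\preceq B'\preceq I,\ \operatorname{rank}B'\le p}\mathrm{FE}(B')\ \le\ \mathrm{OPT}_p^{\rm site}:=\min_{|S|=p}\mathrm{FE}(\Pi_S).$$

**Definition 2.1** (Calibration report). A *report* for $B$ with slack $\Delta$ is a matrix $\widehat\Sigma\succeq\Sigma(B)$ with $\operatorname{tr}\widehat\Sigma\le \mathrm{FE}(B)+\Delta$. A *calibration procedure* requests reports for adaptively chosen Gramians and then returns a sensor. It sees the system only through these reports.

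The long-run second moment of the physical error of any causal filter, including a decoded latent EKF, is a report. Its slack is the excess of that filter's mean-squared error over the optimum.

**Theorem 2.2** (Square-root law). *Let $1\le p<m\le d$ be integers, and set*
$$\rho:=\frac{dp}{m^2-p^2}.$$

*(a) For $\varepsilon\in(0,1)$, there is a deterministic procedure using $O\big(\frac{pd^2}{\varepsilon^2(m-p)^2}\log\frac d\varepsilon\big)$ reports that, for every system and all reports with slack $\Delta$, returns $B$ with $\operatorname{tr}B\le m$ and*
$$\mathrm{FE}(B)\le\frac{1+4\rho}{1-\varepsilon}\,(\mathrm{OPT}_p+\Delta).$$

*(b) Let $d\ge32m$ and $\omega>0$. Consider any randomized procedure that requests at most $N$ reports, for Gramians of any size, and returns $B$ with $\operatorname{tr}B\le m$. Suppose*
$$N+1\le\tfrac18\exp\big(\min\{p,m-p\}/8\big).$$
*Then there are a stationary ergodic system and reports with slack $\omega\,\mathrm{OPT}_p$ such that, with probability at least $3/4$,*
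$$\mathrm{FE}(B)\ge\frac{\rho}{500}\,\mathrm{OPT}^{\rm site}_p>0.$$

Part (a) follows from Theorem 4.1, and part (b) is proved in Appendix B. When $\log d\ll p\ll d$, doubling the budget gives a best possible ratio of order $d/p$ for polynomially many runs. A constant ratio requires $m$ of order $\sqrt{dp}$, and $O(d\log d)$ runs then suffice.

## 3 Calibration transfer

We use the following property of Gaussian channels [17, 19]. For a bounded random vector $X$, the function $i(B)=I(X;B^{1/2}X+\xi)$ is concave on the positive definite cone. Its gradient is $\frac12\mathbb E\operatorname{Cov}(X\mid B^{1/2}X+\xi)$. Hence
$$i(\widetilde B)\le i(B)+\tfrac12\operatorname{tr}\big[(\widetilde B-B)\,\mathbb E\operatorname{Cov}(X\mid B^{1/2}X+\xi)\big]. \tag{2}$$
Continuity extends (2) to singular Gramians.

Inequality (2) compares two observations of a common prior. Two filters have different priors, because they have received different past observations. The next result accounts for this difference.

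**Theorem 3.1** (Transfer inequality). *If $B,\widetilde B,V\succeq0$ and $B\preceq\widetilde B+V$, then*
$$\operatorname{tr}\big[(B-\widetilde B)\,\Sigma(B)\big]\ \le\ \operatorname{tr}\big[V\,\Sigma(\widetilde B)\big]. \tag{3}$$

*Proof.* Let $\tilde y_t$ and $v_t$ be observations with Gramians $\widetilde B$ and $V$ and independent noises. Use (1) to simulate from this pair an observation $y_t$ with Gramian $B$. Let $\mathcal F_t$ be generated by $y_{1:t}$, and let $\mathcal G_t$ be generated by all three records through time $t$. Write $i_t(C)$ for the mutual information between $x_t$ and a fresh observation with Gramian $C$, conditional on $\mathcal F_{t-1}$.

Since $\mathcal F_T\subset\mathcal G_T$, the chain rule gives
$$\sum_{t\le T}i_t(B)=I(x_{1:T};\mathcal F_T)\le I(x_{1:T};\mathcal G_T)=\sum_{t\le T}\Big[I(x_t;\tilde y_t\mid\mathcal G_{t-1})+I(x_t;v_t\mid\mathcal G_{t-1},\tilde y_t)\Big].$$
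Each term in brackets is a conditional entropy of an observation minus the entropy of its noise.

Conditioning reduces entropy, so the first term is at most $i_t(\widetilde B)$. Applying (2) conditionally on $\mathcal F_{t-1}$ gives
$$i_t(\widetilde B)\le i_t(B)-\tfrac12\operatorname{tr}\big[(B-\widetilde B)\Sigma_t(B)\big].$$
In the second term, subtract the known vector $V^{1/2}\mathbb E[x_t\mid\tilde y_{1:t}]$ from $v_t$. The Gaussian maximum-entropy inequality bounds this term by
$$\tfrac12\log\det\big(I+V\Sigma_t(\widetilde B)\big)\le\tfrac12\operatorname{tr}\big[V\Sigma_t(\widetilde B)\big].$$
The terms $i_t(B)$ cancel. Divide by $T$ and let $T\to\infty$. ∎

What can be concluded from a single run with a uniform sensor?

**Corollary 3.2** (One calibration run). *Let $u>0$.*

*(i) Every sensor satisfies $\mathrm{FE}(\widetilde B)\ge \mathrm{FE}(uI)-u^{-1}\operatorname{tr}[\widetilde B\,\Sigma(uI)]$.*

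*(ii) Let $\widehat\Sigma$ be a report for $uI$ with arbitrary slack, and let $\Pi$ project onto its $n<d$ leading eigenvectors. Then*
$$\mathrm{FE}(uI+\Pi)\le \mathrm{OPT}_p+\frac pu\,\lambda_{n+1}(\widehat\Sigma).$$

*Proof.* For (i), take $B=V=uI$ in (3).

For (ii), let $B'\preceq I$ have rank at most $p$. The projector onto the sum of the ranges of $\Pi$ and $B'$ is $\widetilde B=\Pi+\Pi'$, where $\Pi'$ is orthogonal to $\Pi$ and has rank at most $p$. Apply (3) with $B=uI+\Pi$ and $V=uI$. Then use $\widetilde B\succeq B'$ and $\operatorname{tr}[\Pi'\Sigma(B)]\le\operatorname{tr}[\Pi'\widehat\Sigma]\le p\lambda_{n+1}(\widehat\Sigma)$. ∎

For example, suppose the law of the process is invariant under the translations of a periodic grid. All sites then have equal errors under $uI$. Taking $u=m/d$ in (i) gives
$$\mathrm{OPT}_p^{\rm site}\ge(1-p/m)\,\mathrm{FE}\big(\tfrac mdI\big).$$
Thus no placement of $p$ point sensors has less than half the error of the uniform sensor with budget $2p$.

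## 4 From calibration errors to a near-optimal sensor

Corollary 3.2(ii) has an additive remainder that can greatly exceed $\mathrm{OPT}_p$. To remove it, we repeatedly move precision toward the directions with large current error. Set
$$u=\frac{m-p}{2d},\quad n=\frac{m+p}2,\quad \delta=\frac pn,\quad \eta=\varepsilon u,\quad N=\Big\lceil\frac{4p}{\eta^2}\log\frac{2p}\eta\Big\rceil.$$
Then $\delta<1$ and $\delta/u=4\rho$. For $\Theta\succeq0$, write $b(\Theta)=I-(I+\Theta)^{-1}$. Let $(\cdot)_+$ denote the positive part of a symmetric matrix.

**Procedure.** Start from $\Theta_1=0$. For $j=1,\dots,N$:

1. Request a report $\widehat\Sigma_j$ for $B_j=uI+b(\Theta_j)$. If it is zero, return $B_j$. Otherwise set $G_j=\widehat\Sigma_j/\operatorname{tr}\widehat\Sigma_j$.
2. Set $\Theta_{j+1}=(\Theta_j+\eta G_j-s_jI)_+$, where $s_j\ge0$ is the smallest value for which $\operatorname{tr}b(\Theta_{j+1})\le n$.

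Return the $B_j$ whose report has the smallest trace. Every iterate has budget at most $ud+n=m$.

Define $\operatorname{Top}_n(\Sigma):=\max\{\operatorname{tr}(b\Sigma):0\preceq b\preceq I,\ \operatorname{tr}b\le n\}$. For integer $n$, this is the sum of the $n$ largest eigenvalues of $\Sigma$.

**Theorem 4.1** (Oracle inequality). *If the reports have slack $\Delta$, the returned sensor $B$ and its report $\widehat\Sigma$ satisfy*
$$(1-\varepsilon)\mathrm{FE}(B)\le(1-\varepsilon)\operatorname{tr}\widehat\Sigma\le \mathrm{FE}(B')+4\rho\operatorname{Top}_n\big(\Sigma(B')\big)+(1+4\rho)\Delta \tag{4}$$
*for every $0\preceq B'\preceq I$ of rank at most $p$.*

*If each $G_j$ is replaced by its diagonal, then $B$ is diagonal. In that case (4) holds for every $B'=\Pi_S$ with $|S|=p$, with $\operatorname{Top}_n$ evaluated on the diagonal of $\Sigma(B')$.*

Since $\operatorname{Top}_n(\Sigma)\le\operatorname{tr}\Sigma$, this gives Theorem 2.2(a). The bound is much stronger when the competitor's errors are spread out. If its largest site error is at most $C$ times its mean site error, the diagonal version has second term at most $\frac{2Cp}{m-p}\mathrm{FE}(B')$. A budget of order $Cp$ then suffices in every dimension.

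The proof compares each iterate with a modified sensor that contains the competitor. Fix a rank-$p$ projector $\Pi$ and define
$$\Theta'=(I-\Pi)\Theta(I-\Pi),\qquad \widetilde B(\Theta)=\Pi+(1-\delta)\,b(\Theta'),\qquad Z(\Theta)=\widetilde B(\Theta)-b(\Theta).$$
The matrix $Z$ installs the competitor and pays for it by withdrawing a fraction $\delta$ of the remaining targeted precision.

**Lemma 4.2** (Exchange bound). *For every $\Theta\succeq0$,*
$$-Z(\Theta)\preceq\delta\, b(\Theta),\qquad \operatorname{tr}Z(\Theta)\le p-\delta\operatorname{tr}b(\Theta). \tag{5}$$
*Moreover, for any matrices $G_1,\dots,G_N\succeq0$ of trace one used in step 2, some $j\le N$ satisfies $\operatorname{tr}[Z(\Theta_j)G_j]\le\eta$.*

*Proof.* In the identity
$$v^\top(I+\Theta)^{-1}v=\max_y\{2v^\top y-y^\top(I+\Theta)y\},$$
restrict $y$ to $\ker\Pi$. This gives $(I+\Theta)^{-1}\succeq(I+\Theta')^{-1}-\Pi$, that is, $b(\Theta)\preceq\Pi+b(\Theta')$. Hence $(1-\delta)b(\Theta)\preceq\widetilde B(\Theta)$, which is the first claim in (5). Cauchy interlacing gives $\operatorname{tr}b(\Theta')\le\operatorname{tr}b(\Theta)$, which proves the second.

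*A potential.* The function $\psi(\Theta)=\operatorname{tr}\Theta-\log\det(I+\Theta)$ is nonnegative and convex, with gradient $b(\Theta)$. Therefore $Z$ is the gradient of
$$\Psi(\Theta):=\operatorname{tr}(\Pi\Theta)+(1-\delta)\psi(\Theta')-\psi(\Theta)=\log\frac{\det(I+\Theta)}{\det(I+\Theta')}-\delta\psi(\Theta').$$
The ratio of determinants is the determinant of a $p\times p$ Schur complement of $I+\Theta$. Thus
$$\Psi(0)=0,\qquad \Psi(\Theta)\le p\log(1+\|\Theta\|_{\rm op}).$$

*Adding $\eta G_j$.* The first two terms defining $\Psi$ are convex. The second derivative of $\psi$ in direction $G_j$ is at most $\operatorname{tr}G_j^2\le1$. Hence
$$\Psi(\Theta_j+\eta G_j)\ge\Psi(\Theta_j)+\eta\operatorname{tr}[Z(\Theta_j)G_j]-\eta^2/2.$$

*Restoring the budget.* Follow the piecewise linear path $\Theta(s)=(\Theta_j+\eta G_j-sI)_+$ for $0\le s\le s_j$. Let $K_s$ project onto $\ker\Theta(s)$. Apart from finitely many $s$, the derivative of the path is $K_s-I$, so
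$$\frac{d}{ds}\Psi(\Theta(s))=\operatorname{tr}[Z(\Theta(s))K_s]-\operatorname{tr}Z(\Theta(s)).$$
Since $b(\Theta(s))K_s=0$, the first term equals $\operatorname{tr}[\widetilde B(\Theta(s))K_s]\ge0$. For $s<s_j$ we have $\operatorname{tr}b(\Theta(s))>n$, so $\operatorname{tr}Z(\Theta(s))\le0$ by (5). This step therefore cannot decrease $\Psi$.

Summing over $j$ and using $\|\Theta_{N+1}\|_{\rm op}\le\eta N$ gives
$$\frac1N\sum_{j\le N}\operatorname{tr}[Z(\Theta_j)G_j]\le\frac{p\log(1+\eta N)}{\eta N}+\frac\eta2.$$
Put $a=2p/\eta$. Then $\eta N\ge2a\log a$ and $1+2a\log a\le a^2$. Since $\log(1+x)/x$ decreases, the first term on the right is at most $p/a=\eta/2$. ∎

*Proof of Theorem 4.1.* A zero report makes the claim trivial. Otherwise choose a rank-$p$ projector $\Pi\succeq B'$, and take $j$ from Lemma 4.2. Write $b,\widetilde B,Z$ for their values at $\Theta_j$, and set $V=uI+\delta b$. By (5),
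$$B_j-\widetilde B=uI-Z\preceq V\preceq(u+\delta)I.$$
Theorem 3.1 and $\widetilde B\succeq B'$ give
$$\operatorname{tr}[(uI-Z)\Sigma(B_j)]\le u\,\mathrm{FE}(B')+\delta\operatorname{Top}_n(\Sigma(B')).$$
Replacing $\Sigma(B_j)$ by $\widehat\Sigma_j$ increases the left side by at most $(u+\delta)\Delta$. After this replacement, the left side equals
$$\big(u-\operatorname{tr}[ZG_j]\big)\operatorname{tr}\widehat\Sigma_j\ge u(1-\varepsilon)\operatorname{tr}\widehat\Sigma_j.$$
Dividing by $u$ proves (4).

In the diagonal version, take $\Pi=\Pi_S$. Both $b$ and $Z$ are then diagonal, so the same calculation applies. ∎

**Fixed point sensors.** Must the background observe every coordinate? It is enough for it to measure distances between possible states. Suppose a background Gramian $V$ satisfies
$$\alpha\|x-x'\|^2\le(x-x')^\top V(x-x')\le\beta\|x-x'\|^2,\qquad x,x'\in\mathcal A, \tag{6}$$
with $\alpha>0$. If $\mathcal A$ lies in the range of a decoder $D$, condition (6) follows from two-sided distance bounds for $D$ and $V^{1/2}D$.

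**Theorem 4.3** (Error-proportional placement). *Assume (6), and suppose each report satisfies $\operatorname{tr}\widehat\Sigma\le\kappa\,\mathrm{FE}(B)$. Start from $B=V$. In each round, request a report, draw site $i$ with probability $\widehat\Sigma_{ii}/\operatorname{tr}\widehat\Sigma$, and add a unit sensor there unless that site was drawn before. Stop if the report is zero. For $\varepsilon\in(0,1)$, after $\lceil2\kappa p/(\varepsilon\alpha)\rceil$ rounds,*
$$\mathrm{FE}(B)\le\frac{\beta}{\alpha(1-\varepsilon)}\,\mathrm{OPT}_p^{\rm site}$$
*with probability at least $1-e^{-p/4}$.*

*Proof.* Every $\Sigma_t(B)$ equals $\frac12\mathbb E(x-x')(x-x')^\top$ for two conditionally independent posterior samples in $\mathcal A$. Thus $\alpha\mathrm{FE}(B)\le\operatorname{tr}[V\Sigma(B)]\le\beta\mathrm{FE}(B)$ for every sensor.

Let $S$ attain $\mathrm{OPT}_p^{\rm site}$, and let $T$ be the set drawn so far. Apply (3) to $B=V+\Pi_T$ and $\widetilde B=\Pi_{S\cup T}$ to obtain
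$$\sum_{i\in S\setminus T}\Sigma(B)_{ii}\ge\alpha\,\mathrm{FE}(B)-\beta\,\mathrm{OPT}_p^{\rm site}.$$
While the conclusion fails, the right side exceeds $\varepsilon\alpha\mathrm{FE}(B)$. The next draw then lands in $S\setminus T$ with probability greater than $\varepsilon\alpha/\kappa$. This can happen at most $p$ times.

Errors never increase, so failure at the end implies failure in every round. Its probability is therefore at most the probability that a binomial variable of mean at least $2p$ is at most $p$. Chernoff's inequality bounds this by $e^{-p/4}$. ∎

If $m_0$ point sensors satisfy (6) with $\alpha$ and $\beta$ comparable to $m_0/d$, the complete network has $m_0+O(\kappa dp/(\varepsilon m_0))$ fixed point sensors. The two counts balance at order $\sqrt{\kappa dp/\varepsilon}$.

## 5 Calibration impossibility

Could another procedure do better with the same reports? We describe the obstruction for $m\ge2p$. Appendix B proves Theorem 2.2(b) in full.

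The example has of order $m$ *code sites*, which carry the symbols of a Reed–Solomon codeword. A hidden set $S$ of $p$ code sites determines a key. Every other site carries that key, with variance of order $p/m$ relative to a code site. Observing $S$ removes the error at all these other sites and leaves total error of order $m$. A sensor that does not recover the key leaves error of order $dp/m$. The ratio is $dp/m^2$.

Three features keep $S$ hidden. The key is too weak to read directly with budget $m$. A sensor that reads at most a quarter of the code is exponentially unlikely to read half of $S$. A sensor that reads more than a quarter recovers the entire codeword, whichever set was chosen. Large trial sensors therefore reveal no more about $S$ than small ones.

## 6 Discussion

A calibration run gives more than a score for the sensor that was tested. Its error matrix constrains the error of every other sensor, under any stationary dynamics. This is enough to search all rank-$p$ sensors with polynomially many runs, at a cost in budget or accuracy that Theorem 2.2 determines up to constants.

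Representation geometry enters through finite distances. Condition (6) lets a small background network stand in for the physical error norm, while calibration supplies the information about the dynamics. Theorem 4.1 shows that the worst case requires the best sensor's remaining error to be concentrated in few directions. It remains open which physical assumptions, beyond well-spread errors, permit a budget of order $p$.

## Appendix

## A Related work and limitations

### A.1 Extended related work

Observing where the current error is large is an established idea. It underlies the Kiefer–Wolfowitz theorem for linear regression [10] and targeted weather observations [13]. We know of no earlier guarantee relative to the best sensor's mean-squared filtering error for arbitrary stationary dynamics.

Theorem 3.1 builds on the relation between information and estimation [6] and its matrix form [17, 19]. For a static state, it follows directly from concavity. A continuous-time analogue follows from Duncan's identity [5].

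The eigenvalue shrinkage in §4 resembles Frequent Directions [12] and online PCA [22], and log-determinant potentials are standard in online learning [7]. Corollary 3.2(ii) parallels residual-based column selection [4]. The counting argument in Theorem 4.3 follows adaptive sampling for clustering [1].

The lower bound combines the hidden-set method of Svitkina and Fleischer [21] with Reed–Solomon secret sharing [14]. Lemma B.1 joins a cut-set formula of the kind used for relay networks [2] with an all-or-nothing argument [15], and extends the conclusion to causal estimation.

### A.2 Limitations

Reports are long-run second moments, and we do not analyze their estimation from finite trajectories. A ratio guarantee needs a nearly optimal filter. Corollary 3.2(ii) and inequality (4) remain valid for an inaccurate one, with additive terms.

The lower bound concerns procedures that see only reports, with arbitrarily small positive slack. It does not cover exact reports or direct access to the model. Its example is a finite-valued hidden Markov process, and we do not claim that it satisfies (6) for a small background network. The constants $4$ and $1/500$ are not matched.

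## B Proof of the impossibility theorem

### B.1 Errors for linearly dependent symbols

Let $q$ be prime and let $X$ be uniform on $\mathbb F_q^\nu$. Let $L_1,\dots,L_J$ be subspaces of linear forms on $\mathbb F_q^\nu$. The *symbol* $U_j$ lists the values of a basis of $L_j$ at $X$. Order its possible values $s$, and observe
$$Y_{j,s}=\sqrt{2c_j\log q}\;\mathbf 1\{U_j=s\}+\xi_{j,s}$$
with independent standard Gaussian noises. We call $c_j\ge0$ the *strength* of window $j$. The causal error of the last symbol is
$$e_J:=\sum_s\mathbb E\operatorname{Var}\big(\mathbf 1\{U_J=s\}\mid Y_1,\dots,Y_{J-1},Y_{J,\le s}\big).$$

A *flat* is a sum of some of the $L_j$, possibly the zero space. For index sets $T$ and flats $W$, define
$$\varphi(T)=\dim\sum_{j\in T}L_j+\sum_{j\notin T}c_j,\qquad \varphi(W)=\dim W+\sum_{j:L_j\not\subset W}c_j.$$
Both functions have the same minimum $F(c)$. We call $c$ *$h$-regular* if one flat has value at least $h$ below that of every other flat.

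**Lemma B.1** (All-or-nothing causal error). *Fix $J$, $\nu$, and $0<h\le1/J$. If $c$ is $h$-regular with minimizing flat $W$, then*
$$e_J=\mathbf 1\{L_J\not\subset W\}+o(1)\qquad(q\to\infty),$$
*uniformly in $c$ and the subspaces.*

*Proof.* Write $\ell=\log q$ and $\mathcal I(c)=I(X;Y)/\ell$. All limits below are uniform.

*Step 1: $\mathcal I(c)=F(c)+o(1)$.* Comparison with pure noise gives $I(U_j;Y_j)\le c_j\ell$. For any $T$, it follows that
$$I(X;Y)\le H(U_T)+\sum_{j\notin T}c_j\ell=\varphi(T)\ell.$$

For the reverse inequality, truncate each $c_j$ at $\nu$. This leaves $F$ unchanged and cannot increase $\mathcal I$. Call $z\in\mathbb F_q^\nu$ *plausible* if
$$Y_{j,U_j(z)}\ge\sqrt{2c_j\ell}-\ell^{1/4}\quad\text{for all }j.$$
The true vector is plausible with probability $1-o(1)$.

Given $X$, at most $q^{\nu-\dim\sum_{j\in T}L_j}$ vectors have symbols that agree with the truth exactly on $T$. By the Gaussian tail bound, each is plausible with probability at most $q^{-\sum_{j\notin T}c_j+o(1)}$. The expected number of plausible vectors is thus at most $q^{\nu-F(c)+o(1)}$. Conditioning on whether $X$ is plausible and applying Jensen's inequality gives $H(X\mid Y)\le(\nu-F(c)+o(1))\ell$.

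*Step 2: errors given all observations.* Let $\mu_j=1-\mathbb E\sum_s\mathbb P(U_j=s\mid Y)^2$. This is the minimum mean-squared error of the indicator vector of $U_j$. It lies between the optimal decoding error probability and twice that probability. The I–MMSE identity [6] gives $\partial\mathcal I/\partial c_j=\mu_j$, and $\mu_j$ is nonincreasing in $c_j$.

Changing one $c_j$ by at most $h/2$ leaves $W$ the minimizer. On that interval, $F$ has slope $\mathbf 1\{L_j\not\subset W\}$. A forward difference of $\mathcal I$ shows that $\mu_j\to1$ if $L_j\not\subset W$. A backward difference shows that $\mu_j\to0$ if $L_j\subset W$ and $c_j\ge h/2$.

The latter subspaces span $W$. Otherwise they would span a flat of value at most $\varphi(W)-1+Jh/2<\varphi(W)$. Every symbol with $L_j\subset W$ is therefore a function of decodable symbols, and has $\mu_j\to0$.

*Step 3: causal errors.* If $L_J\not\subset W$, use $\mu_J\le e_J\le1$.

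If $L_J\subset W$, reduce $c_J$ to $c'=(c_J-h/2)_+$. The new vector is $h/2$-regular with the same minimizer, so $U_J$ remains decodable by Step 2. When $c'=0$, the earlier windows suffice and $e_J\to0$.

When $c'>0$, represent each $Y_{J,s}$ as the sufficient statistic of two independent observations with strengths $c'$ and $h/2$. Let $\Lambda'_s$ and $\Lambda''_s$ be their likelihood ratios for a pulse against pure noise. Let $\pi_s=\mathbb P(U_J=s\mid Y_1,\dots,Y_{J-1})$, and write $U=U_J$.

Given the earlier windows, $Q=\sum_s\pi_s\Lambda'_s$ is the likelihood ratio of the strength-$c'$ window against pure noise. Hence $\mathbb P(Q\le a)\le a$ for all $a>0$. Decodability gives $\pi_U\Lambda'_U/Q\to1$ in probability, and $\log\Lambda''_U\sim\mathcal N(h\ell/2,h\ell)$. Therefore
$$\mathbb P\big(\pi_U\Lambda'_U\Lambda''_U>q^{h/4}\big)\to1.$$

The rule that declares a pulse at $s$ when $\pi_s\Lambda'_s\Lambda''_s>q^{h/4}$ is causal. At a slot without a pulse, $\Lambda_s'\Lambda_s''$ has mean one and is independent of $\pi_s$. Markov's inequality bounds the expected number of false declarations by $q^{-h/4}\sum_s\mathbb E\pi_s=q^{-h/4}$. Thus $e_J\to0$. ∎

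**Lemma B.2** (Near ties are rare). *For any $c$ and $h\le1/2$, the set of $\gamma\in[1,2]$ for which $\gamma c$ is not $h$-regular has measure at most $8\cdot4^Jh$.*

*Proof.* Suppose $W$ minimizes $\varphi$ and $W'\ne W$ has value below $\varphi(W)+h$. The set function $\varphi$ is submodular, so minimality of $W$ gives $\varphi(W+W')\le\varphi(W')$. Among $W$, $W'$, and $W+W'$, two flats therefore have different dimensions and values less than $h$ apart.

Their difference has the form $z+\gamma a$, where $z$ is a nonzero integer and $a$ depends only on the pair and on $c$. The inequality $|z+\gamma a|<h$ forces $|a|\ge1/4$, and so confines $\gamma$ to an interval of length at most $8h$. There are at most $4^J$ pairs. ∎

### B.2 The system

Set
$$k=m-p,\quad p_0=\min\{p,k\},\quad p_1=p-p_0,\quad r=\lfloor p_0/2\rfloor,\quad \lambda=\frac r{4k},\quad \tau=\frac{\min\{\omega,1\}}{3d}.$$
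The hypothesis on $N$ forces $p_0\ge2$, so $r\ge p_0/3$. Let $X=(X^0,X^1)$ be uniform on $\mathbb F_q^{4k}\times\mathbb F_q^{p_1}$. We assign symbols to the $d$ sites in the following order.

- The $16k$ *code sites* carry the values, at distinct points, of the polynomial of degree below $4k$ with coefficients $X^0$. Any $4k$ of these symbols are independent.
- The $p_1$ *anchor sites* carry the coordinates of $X^1$.
- The remaining *target sites*, of which there are at least $d/2$, all carry the same *key*. The key consists of $X^1$ and $r$ linear combinations of the symbols in a hidden set $S$ of $p_0$ code sites.

Choose the combinations so that, for every set $T$ of code sites, the key and the symbols in $T$ have joint rank
$$p_1+\min\{|T|+r,\ |T\cup S|,\ 4k\}. \tag{7}$$
Random combinations have this property with positive probability when $q>r2^{16k}$. Indeed, whenever a new combination can increase the rank, it fails to do so with probability at most $1/q$.

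Fix $\gamma\in(1,1+\tau)$. Put $\lambda_i=\lambda$ at target sites and $\lambda_i=1$ elsewhere. A *block* consists of one time window per site, followed by a silent interval as long as all the windows together. Window $i$ has one slot for each value of $U_i$. In slot $U_i$, coordinate $i$ of the state equals $\sqrt{2\gamma\lambda_i\log q}$. All other state entries are zero.

Concatenate independent blocks and shift by a uniform phase. This defines a stationary ergodic process. The block length $P$ depends on neither $S$ nor $\gamma$. Set $\sigma=2(\log q)/P$.

For $B\ne0$, the mean of $y_t$ given the phase is periodic, is not identically zero, and vanishes on $P/2$ consecutive slots. Its least period is therefore $P$. Averages along residue classes recover the phase from the infinite past. Given the phase, only coordinate $i$ is uncertain during window $i$, and it is observed with precision $B_{ii}$. Consequently
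$$\Sigma(B)=\gamma\sigma\operatorname{diag}(\lambda_ie_i), \tag{8}$$
where $e_i$ is the causal error of §B.1 for the first $i$ symbols, with strengths $c_j=\gamma\lambda_jB_{jj}$.

For $B=0$, we have $\Sigma(0)\preceq\gamma\sigma\operatorname{diag}(\lambda_i)$, and the traces differ by the factor $1-1/P$. This is enough for every use of (8) below when $q$ is large.

**A lower bound on the benchmark.** If $\operatorname{tr}B\le p$, the information in a block is at most $\gamma p\log q\le(p+1)\log q$. Since $H(X)\ge(p+3k)\log q$, the remaining entropy is at least $2\log q$. The code and anchor symbols determine $X$. By Fano's inequality, each has conditional entropy at most $\log2+e_i\log q$. For $q\ge2^d$, their errors $e_i$ therefore sum to at least one. Hence
$$\mathrm{OPT}_p\ge\sigma. \tag{9}$$

### B.3 Reports that do not depend on the hidden set

The errors at code and anchor sites do not depend on $S$, because their windows precede the targets. Fix a target site. Let $a$, $a_S$, and $v$ be the sums of $\min\{c_i,1\}$ over the code sites, the set $S$, and the anchors, respectively. Let $t$ be the sum of the strengths of the target windows up to and including this one.

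By (7), the minima of $\varphi$ over sets without and with a target are
$$\varphi_0=\min\{a,4k\}+v+t,\qquad \varphi_1=p_1+\min\{a+r,\ a-a_S+p_0,\ 4k\}. \tag{10}$$
At regular strengths, the key lies in the minimizing flat exactly when $\varphi_1\le\varphi_0$.

Only the middle term of $\varphi_1$ depends on $S$. It can be deleted without changing $\varphi_1$ unless
$$a<4k\quad\text{and}\quad a_S>p_0-r\ge p_0/2. \tag{11}$$
Fix $B$ and $\gamma$, and draw $S$ uniformly. If $a<4k$, then $\mathbb Ea_S<p_0/4$. Hoeffding's inequality for sampling without replacement [8] bounds the probability of (11) by $e^{-p_0/8}$.

Define $\chi_i\in\{0,1\}$ to be the limiting error given by Lemma B.1, computed at targets with the middle term of $\varphi_1$ deleted. Resolve any ambiguity by a fixed convention. The *null report* is
$$\widehat\Sigma^0(B)=\sigma\operatorname{diag}\big(\lambda_i(\chi_i+2\tau)\big).$$
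It does not depend on $S$. Its values lie in a set of $2^d$ matrices that does not depend on $\gamma$.

If $|e_i-\chi_i|\le\tau$ for all $i$, then (8) and (9) give
$$\widehat\Sigma^0(B)\succeq\Sigma(B),\qquad \operatorname{tr}\big[\widehat\Sigma^0(B)-\Sigma(B)\big]\le3\tau d\sigma\le\omega\,\mathrm{OPT}_p.$$
Answer each request with the null report whenever it is a valid report, and with $\Sigma(B)$ otherwise.

### B.4 Proof of Theorem 2.2(b)

Draw $\gamma$ and $S$ independently and uniformly. Fix the procedure's random seed. When given null reports, it can request or return at most $2^{d(N+1)}$ Gramians. This collection depends on neither $\gamma$ nor $S$. Add to it the projectors $\Pi_S$ for all possible hidden sets.

Apply Lemma B.2 to each of these Gramians, each hidden set, and each initial segment of sites. A union bound gives an $h\in(0,1/d]$, independent of $q$ and the seed, for which all the resulting strength vectors are $h$-regular with probability at least $7/8$. Now choose $q$ large enough for the preceding requirements and for the error in Lemma B.1 to be at most $\tau$.

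Run the procedure on null reports. Given $\gamma$ and the seed, its requests and its output are independent of $S$. The probability that any of them satisfies (11) is at most $(N+1)e^{-p_0/8}\le1/8$. Thus, with probability at least $3/4$, regularity holds and none satisfies (11). On this event, all the null reports are valid and the actual run coincides with the null run. We compare the two errors on this event.

*The returned sensor.* The constraint $\operatorname{tr}B\le m$ gives, at every target,
$$a+v+t/\lambda\le\gamma m\le m+1\le p_1+3k.$$
Since $\lambda\le1$, it follows that $\varphi_0<p_1+4k$. Since $v\le p_1$, it also follows that
$$v+t\le(1-\lambda)v+\lambda(p_1+3k)\le p_1+3r/4.$$
Hence $\varphi_0<p_1+a+r$. As (11) fails, $\varphi_0<\varphi_1$ at every target. Therefore
$$\mathrm{FE}(B)\ge\frac d2\,\lambda(1-\tau)\sigma\ge\frac{(1-\tau)\,d\,p_0}{24k}\,\sigma.$$

*The hidden sensor.* Let $S^+$ consist of $S$ and the anchors, so that $|S^+|=p$. We include these projectors $\Pi_{S^+}$ in the union bound above as well. For this sensor, $a=a_S=p_0$, $v=p_1$, and $t=0$. Then (10) gives $\varphi_0=\varphi_1=p$, so the key is decoded at every target. Each anchor has strength $\gamma>1$ and also lies in its minimizing flat. Thus
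$$\mathrm{OPT}_p^{\rm site}\le\gamma\sigma(16k+\tau d)\le17k\sigma.$$

Combining the two estimates gives
$$\frac{\mathrm{FE}(B)}{\mathrm{OPT}_p^{\rm site}}\ge\frac{d\,p_0}{500\,k^2}\ge\frac{dp}{500\,k(k+2p)}=\frac{\rho}{500}.$$
This holds with probability at least $3/4$ over $(\gamma,S)$ for every seed. By Fubini's theorem, some fixed $(\gamma,S)$ makes it hold with probability at least $3/4$ over the seed. Positivity of the benchmark follows from (9). ∎
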